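# Graph-Structured Sparse Regression Without a Condition Number on Two-Dimensional Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hard thresholding methods for graph-structured sparsity are known to converge when the restricted condition number is close to one. This fails as soon as features that are adjacent in the graph are strongly correlated. We show that on two-dimensional graphs no condition number is needed. Let the features be an arbitrary, unknown Gaussian Markov field on a grid with $p$ vertices, and let the signal be supported in a connected set of $s$ vertices. Our algorithm converges linearly from $O(s\log s+\log p)$ samples, and each iteration takes nearly linear time when $s\le\sqrt p$. For every fixed $\gamma>0$, it also attains the minimax rate, with $O(s+\log p)$ samples, in time $2^{O(s^\gamma)}$ times a polynomial. The main tool is a pair of head and tail projections in the unknown metric of the loss. We extend the near-optimal bound to planar doubling graphs. In dimension $d\ge3$ we obtain the exponent $d-1$, and show that a smaller exponent would give sublinear sample complexity for sparse regression with an arbitrary covariance.

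## I. Introduction

Graph-structured sparsity describes a signal by a few connected regions of a known graph, such as an outbreak on a map or an object in an image. The basic estimation problem is

$$\min_x\ F(x)=\frac1n\sum_{i=1}^n\big(\langle a_i,x\rangle-Y_i\big)^2,\tag{1}$$

where the support of $x$ lies in a set with at most $s$ vertices and $g$ components.

Model-based compressive sensing [2] solves such problems by projecting onto the model. Hegde, Indyk and Schmidt [3, 4] replaced exact projection by approximate head and tail projections. Zhou, Chen and Ying [5] made the method stochastic, and Fox, Hernandez and Tong [1] added variance reduction. These analyses all need a restricted condition number $\kappa$ near one. For instance, the step-size interval in the main theorem of [1] is empty unless $\kappa<16/15$.

The graph that structures the signal, however, usually also correlates the features. The standard model for this is a Gaussian Markov field on the graph, where $\kappa$ can be arbitrarily large even on two adjacent vertices. General-purpose methods pay for this by enlarging the sparsity by a factor $\kappa^2$ [6] or $\kappa$ [7]. A sublinear power of $\kappa$ is impossible under a small-set expansion hypothesis [8].

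The closest earlier work is by Kelner, Koehler, Meka and Rohatgi [9]. For any Markov design on a graph of treewidth $t$, they learn $s$-sparse signals from $st\,\mathrm{polylog}(p)$ samples. They also show that every graph of treewidth $t$ carries a design on which every preconditioned basis pursuit needs $\Omega(t^{1/20})$ samples, even for $s=O(\log p)$. The grid used in the simulations of [1, 5] has treewidth $\sqrt p$, so it falls on the hard side of this classification.

We show that connectivity of the support removes this obstruction. The table compares guarantees on the grid for $g=1$. Only the first row restricts $\kappa$.

| Method | Samples (order) | Time |
|---|---|---|
| Head and tail projections [4], $\kappa$ near 1 | $s+\log p$ | nearly linear |
| Treewidth preconditioning [9] | $s\sqrt p\,\mathrm{polylog}(p)$ | polynomial |
| Least squares in every $s\times s$ square | $s^2+\log p$ | polynomial |
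| Exhaustive search | $s+\log p$ | $2^{O(s)}\cdot$ polynomial |
| **This paper** | $s\log s+\log p$ | polynomial; nearly linear if $s\le\sqrt p$ |
| **This paper**, any fixed $\gamma>0$ | $s+\log p$ | $2^{O(s^\gamma)}\cdot$ polynomial |

**The contributions** are the following.

- We construct head and tail projections in the metric of the unknown covariance, using only small local regressions. They give a linear convergence theorem for every graph (Theorem 2).
- On two-dimensional graphs we obtain near-minimax and minimax guarantees that are uniform over all Markov designs (Theorems 3 and 4). For well-conditioned designs, graph structure saves a factor $\log p$ in samples. Here it improves the best known efficient bound by a polynomial factor.
- We give a reduction that explains the restrictions to two dimensions and to few components (Theorem 5).

Several ideas come from elsewhere. Orthogonalizing empirical features along a separator tree and then applying tree-structured thresholding is due to [9]. The underlying factorization is nested dissection [11]. Charging the length of a connected set once per scale is familiar from Arora's approximation scheme [12]. Our outer loop is subspace pursuit [13], and our dynamic program resembles best-basis selection [14]. Unlike [9], we fix no preconditioner. The separators are selected together with the support, which is what lets us reach the minimax rate.

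## II. Preliminaries

**Notations.** The graph is $G=(V,E)$ with $|V|=p$. For $U\subseteq V$, the space $\mathbb R^U$ consists of the vectors supported in $U$, and $x_U$ is the restriction of $x$ to $U$. The symbol $\|\cdot\|$ is the Euclidean or operator norm. We write $\langle x,z\rangle_\Sigma=x^\top\Sigma z$, and $\Pi_U$ is the $\Sigma$-orthogonal projection onto $\mathbb R^U$. Running times count exact arithmetic operations. Appendix A lists the main symbols.

**Definition 1 (Graph model [4]).** For $1\le g\le s\le p$, the family $\mathbb M(s,g)$ consists of the sets $S\subseteq V$ such that $|S|\le s$ and $G[S]$ has at most $g$ components. A vector is *in the model* if its support is contained in such a set.

**Assumption 1 (Markov design).** We have $a\sim N(0,\Sigma)$ with $\Sigma\succ0$, and $(\Sigma^{-1})_{uv}=0$ for all distinct nonadjacent $u,v$. The algorithm knows $G$ but not $\Sigma$.

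**Assumption 2 (Response).** We have $Y=\langle a,x^*\rangle+\xi$, where $\mathbb E[\xi a]=0$ and $\mathbb E\exp(\xi^2/\sigma^2)\le2$. The case $\sigma=0$ means $\xi=0$. The data are $n$ independent copies of $(a,Y)$.

The noise may depend on $a$. Thus logistic labels with parameter $\theta$ are covered, with $x^*$ a multiple of $\theta$ and $\sigma=O(1)$, as in [16]. We measure the error by the excess squared loss $\|x-x^*\|_\Sigma^2$.

Let $A$ have rows $a_i^\top/\sqrt n$, and let $y$ and $\zeta$ have entries $Y_i/\sqrt n$ and $\xi_i/\sqrt n$. Then $y=Ax^*+\zeta$ and $F(x)=\|Ax-y\|^2$. Let $P_U$ be the Euclidean projection of $\mathbb R^n$ onto the span of the columns of $A$ indexed by $U$.

**Definition 2 (Layout).** A *$d$-dimensional layout of load $q$* is a map $\psi:V\to\mathbb Z^d$ that sends at most $q$ vertices to each site and satisfies $\|\psi(u)-\psi(v)\|_\infty\le1$ for every edge $uv$.

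Planar grids with interactions of bounded range, multichannel images, and all their subgraphs have two-dimensional layouts of bounded load.

**Definition 3 (Hierarchy).** A *hierarchy* is a finite rooted tree whose nodes, called *cells*, are labelled by possibly empty subsets of $V$. The children of a non-leaf cell partition it. The root $Q_0$ need not be all of $V$. Each cell $Q$ has three further attributes.

- Its *fence* $\partial Q$ is the set of vertices of $Q$ with a neighbor outside $Q$. For a leaf we instead put $\partial Q=Q$.
- Its *weight* is an integer $w(Q)\ge\max(1,|\partial Q|)$.
- Its *patterns* are a family of sets of its children. This family contains $\emptyset$ and is closed under union.

**Definition 4 (Skeleton).** A *skeleton* $T$ is a set of cells that contains the root and is closed under taking parents, such that for every $Q\in T$ the set $T(Q)$ of children of $Q$ in $T$ is a pattern. We put

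$$w(T)=\sum_{Q\in T}w(Q),\qquad U(T)=\bigcup_{Q\in T}\partial Q.$$

The union of two skeletons of one hierarchy is a skeleton, and $|U(T)|\le w(T)$.

## III. Methods

### A. Head and tail projections

For a skeleton $T$ and a cell $Q\in T$, define

$$D_Q=\partial Q\cup\bigcup_{Q'\in T(Q)}\partial Q',\qquad I_Q=Q\setminus\Big(\partial Q\cup\bigcup_{Q'\in T(Q)}Q'\Big).$$

Both sets depend only on $Q$ and its pattern $T(Q)$. For $r\in\mathbb R^n$ and $z\in\mathbb R^{Q_0}$, put

$$h_T(r)^2=\|P_{\partial Q_0}r\|^2+\sum_{Q\in T}\|(P_{D_Q}-P_{\partial Q})r\|^2,$$

$$\tau_T(z)^2=\sum_{Q\in T}\|(\mathrm{Id}-P_{D_Q})Az_{I_Q}\|^2.$$

Given a budget $K$, the two projections are as follows.

1. $\mathrm{Head}(r)$ maximizes $h_T(r)$ over skeletons of weight at most $2K$.
2. $\mathrm{Tail}(z)$ minimizes $\tau_T(z)$ over skeletons of weight at most $K$.

Up to a constant, each squared objective is a sum of local scores $c(Q,\pi)$, where $\pi=T(Q)$. Each is therefore optimized exactly by the recursion

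$$\mathrm{val}(Q,k)=\operatorname*{opt}_{\pi,\ (k_{Q'})}\Big\{c(Q,\pi)+\sum_{Q'\in\pi}\mathrm{val}(Q',k_{Q'})\ :\ w(Q)+\sum_{Q'\in\pi}k_{Q'}\le k\Big\}.$$

For each pattern this takes one knapsack convolution per child.

### B. The GraphFence algorithm

> **Algorithm 1: GraphFence**
>
> **Input:** $A$, $y$, a list of hierarchies, a budget $K$, and a number of iterations $J\ge1$.
>
> 1. For each hierarchy with $w(Q_0)\le K$, set $T^0=\{Q_0\}$ and $x^0=0$. For $j=0,\dots,J-1$:
>    - $H=\mathrm{Head}(y-Ax^j)$
>    - $z=\arg\min\{F(x):x\in\mathbb R^{U(T^j\cup H)}\}$
>    - $T^{j+1}=\mathrm{Tail}(z)$
>    - $x^{j+1}=\arg\min\{F(x):x\in\mathbb R^{U(T^{j+1})}\}$
> 2. Among the final iterates $x^J$, return one with the smallest $F$ as $\hat x$.

The projections used in [1, 4, 5] rank coordinates by magnitude. Ours rank fences by the variance they explain given the enclosing fence. The method has no step size. Its output has at most $K$ nonzero entries, but it need not be in the model.

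## IV. Theoretical Analysis

Assumptions 1 and 2 are in force throughout, and all proofs are in Appendix B. Let $\mathbb T$ be the set of skeletons of weight at most $2K$ in all the listed hierarchies. For $\delta\in(0,1)$ put

$$\Lambda_0=K+\log(|\mathbb T|/\delta),\qquad\varepsilon=C_0\sqrt{\Lambda_0/n},$$

where $C_0$ is a sufficiently large absolute constant. The key lemma says that the two empirical procedures are head and tail projections for $\|\cdot\|_\Sigma$.

**Lemma 1.** *Suppose $\varepsilon\le1/400$. With probability at least $1-\delta$, the following statements hold simultaneously in every hierarchy.*

*(a) If $u\in\mathbb R^{U(T')}$ with $w(T')\le2K$, and $H=\mathrm{Head}(Au+\zeta)$, then*

$$\|u-\Pi_{U(H)}u\|_\Sigma\le\tfrac15\|u\|_\Sigma+35\varepsilon\sigma.$$

*(b) If $z\in\mathbb R^{U(T'\cup T'')}$ with $w(T')\le K$ and $w(T'')\le2K$, then*

$$\|z-\Pi_{U(\mathrm{Tail}(z))}z\|_\Sigma\le1.01\min_{w(T)\le K}\|z-\Pi_{U(T)}z\|_\Sigma.$$

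**Theorem 2 (Any graph).** *Suppose $\mathrm{supp}(x^*)\subseteq U(T^*)$ for some skeleton $T^*$ of weight at most $K$. Let $\Lambda=\Lambda_0$. There is an absolute constant $C$ such that, if $n\ge C\Lambda$, then with probability at least $1-\delta$, for all $J$,*

$$\|\hat x-x^*\|_\Sigma\le2^{1-J}\|x^*\|_\Sigma+C\sigma\sqrt{\Lambda/n}.\tag{2}$$

It remains to choose the hierarchies. In the plane, a connected set of $s$ vertices meets $O(s/\ell)$ squares of side $\ell\le s$, and each square has a fence of size $O(\ell)$. Every scale therefore costs $O(s)$. Searching over patterns allows us to skip scales.

**Theorem 3 (Main Theorem).** *Let $G$ be given with a two-dimensional layout of load $q$. Let $x^*$ be in the model $\mathbb M(s,g)$, and let $b\ge2$ be an integer. There are hierarchies and a budget, depending only on $G$, its layout and $s,g,b$, for which the conclusion of Theorem 2 holds with*

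$$\Lambda=qs\Big(1+\log_b\frac sg\Big)+g\log\frac{ep}g+\log\frac1\delta.$$

*The running time is $2^{O(b^2+bg)}p^{g+O(1)}n^{O(1)}J$. No constant depends on $\Sigma$.*

The model on a grid contains an $s$-dimensional coordinate subspace and all $g$-sparse vectors. Already for $\Sigma=\mathrm{Id}$ and Gaussian noise, its minimax squared error is therefore at least of order $\sigma^2(s+g\log(ep/g))/n$ [17]. We call this the minimax rate.

**Corollary 3.1.** *Let $q$, $g$ and $\delta$ be fixed.*

*(a) Bound (2) holds with $\Lambda=O(s\log(2s)+\log p)$ in polynomial time. On the $\sqrt p\times\sqrt p$ grid with $g=1$, the time is $O(n(p+s^2)\log^2(2s)\,J)$.*

*(b) It holds with $\Lambda=O(s+s\log s/\log\log p+\log p)$ in polynomial time. This is the minimax rate whenever $s\le(\log p)^{O(1)}$.*

*(c) For every $\gamma\in(0,1]$, it holds with $\Lambda=O(s/\gamma+\log p)$ in time $2^{O(s^\gamma)}(np)^{O(1)}J$.*

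For $s\le\sqrt p$, part (a) halves the optimization error at the cost of $O(\log^2(2s))$ passes over the data. Variance reduction aims at costs of this kind, but its bounds contain a term in $\kappa$. When $\sigma=0$, one draw of the design works for all signals in the model at once.

The next theorem treats graphs without coordinates, and higher dimensions. A connected graph is *$\lambda$-doubling* if, for all real $\rho>0$, every ball of radius $2\rho$ is covered by $\lambda$ balls of radius $\rho$.

**Theorem 4.** *Let $x^*$ be in the model $\mathbb M(s,g)$. In each case below, the conclusion of Theorem 2 holds in time $p^{O(g)}n^{O(1)}J$, with constants depending only on $\lambda$ or $d$.*

*(a) $G$ is $\lambda$-doubling, and either $G$ is planar or every ball of radius $\rho\ge1$ has at most $\lambda\rho^2$ vertices. Here*

$$\Lambda=s\log^2(2s/g)+g\log(ep/g)+\log(1/\delta).$$

*(b) $G$ is given with a layout of dimension $d\ge3$ and load $q$. Here*

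$$\Lambda=qs(s/g)^{d-2}+g\log(ep/g)+\log(1/\delta).$$

Finally, we show that Markov designs on lattices contain all Gaussian designs.

**Theorem 5.** *Fix $d\ge2$. Consider $k$-sparse regression with design $N(0,\Gamma)$, where $\Gamma\succ0$ is any $m\times m$ matrix, given with its eigendecomposition. It reduces in polynomial time, sample for sample and with the same $\sigma$, to regression under Assumptions 1 and 2 on a graph with $O(m^2)$ vertices and a $d$-dimensional layout of load one. The new signal is in both*

$$\mathbb M(k,k)\qquad\text{and}\qquad\mathbb M(s,1)\ \text{ for some }s\le dk\lceil m^{1/(d-1)}\rceil.$$

*Any estimate converts back with no increase in excess loss.*

Consequently, replacing $s^{d-1}$ by $s^{d-1-\gamma}$ in Theorem 4(b) for $g=1$ would solve sparse regression for every covariance with $k^{O(1)}m^{1-\gamma/(d-1)}$ samples. Making Theorem 3 polynomial in $g$ would solve it with $O(k\log m)$ samples. To our knowledge, no published algorithm achieves either bound in time polynomial in both $k$ and $m$; see the discussion in [10]. Theorem 5 is a reduction and not an unconditional lower bound.

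## V. Conclusion

On two-dimensional graphs, a connected signal can be learned efficiently at almost the minimax rate under every Gaussian Markov design, however ill-conditioned.

Some questions remain. In polynomial time we lose a factor $1+\log s/\log\log p$, and we do not know whether this is necessary. The analysis uses the exact Markov property. Theorem 2 applies to every graph, but on expander-like networks we know of no hierarchies that make it useful. The results are theoretical, and we report no experiments.

## References

[1] D. Fox, S. Hernandez, Q. Tong. Stochastic variance-reduced iterative hard thresholding in graph sparsity optimization. arXiv:2407.16968, 2024.

[2] R. Baraniuk, V. Cevher, M. Duarte, C. Hegde. Model-based compressive sensing. *IEEE Trans. Inf. Theory*, 2010.

[3] C. Hegde, P. Indyk, L. Schmidt. Approximation algorithms for model-based compressive sensing. *IEEE Trans. Inf. Theory*, 2015.

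[4] C. Hegde, P. Indyk, L. Schmidt. A nearly-linear time framework for graph-structured sparsity. *ICML*, 2015.

[5] B. Zhou, F. Chen, Y. Ying. Stochastic iterative hard thresholding for graph-structured sparsity optimization. *ICML*, 2019.

[6] P. Jain, A. Tewari, P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.

[7] K. Axiotis, M. Sviridenko. Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. *ICML*, 2022.

[8] H. Lin, V. Mirrokni, D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[9] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. On the power of preconditioning in sparse linear regression. *FOCS*, 2021.

[10] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Feature adaptation for sparse linear regression. *NeurIPS*, 2023.

[11] A. George. Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.*, 1973.

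[12] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 1998.

[13] W. Dai, O. Milenkovic. Subspace pursuit for compressive sensing signal reconstruction. *IEEE Trans. Inf. Theory*, 2009.

[14] D. Donoho. CART and best-ortho-basis: a connection. *Ann. Statist.*, 1997.

[15] I. Benjamini, P. Papasoglu. Growth and isoperimetric profile of planar graphs. *Proc. Amer. Math. Soc.*, 2011.

[16] Y. Plan, R. Vershynin. The generalized Lasso with non-linear observations. *IEEE Trans. Inf. Theory*, 2016.

[17] N. Verzelen. Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Stat.*, 2012.

[18] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

[19] A. Sameh, D. Kuck. On stable parallel linear system solvers. *J. ACM*, 1978.

## Appendix A. Parameters Table

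| Symbol | Meaning |
|---|---|
| $p,\ n$ | numbers of vertices and samples |
| $s,\ g$ | size and number of components of the support |
| $d,\ q,\ b$ | dimension, load, and ratio of consecutive scales |
| $\partial Q,\ w(Q)$ | fence and weight of a cell |
| $U(T)$ | union of the fences of a skeleton |
| $K,\ J$ | weight budget and number of iterations |
| $\Pi_U,\ P_U$ | population and empirical projections |

## Appendix B. Proofs

### A. Population geometry

In this subsection, orthogonality refers to $\langle\cdot,\cdot\rangle_\Sigma$.

**Lemma 6.** *Let $I$ and $D$ be disjoint, and suppose that every neighbor of $I$ lies in $I\cup D$. For $x\in\mathbb R^{I\cup D}$, the vector $x-\Pi_Dx$ is orthogonal to $\mathbb R^{V\setminus I}$.*

*Proof.* The orthogonal complement of $\mathbb R^{V\setminus I}$ is $\Sigma^{-1}\mathbb R^I$. By Assumption 1 it lies in $\mathbb R^{I\cup D}$. Write $x=x'+x''$ with $x'\in\mathbb R^{V\setminus I}$ and $x''\in\Sigma^{-1}\mathbb R^I$. Then $x'\in\mathbb R^{V\setminus I}\cap\mathbb R^{I\cup D}=\mathbb R^D$ and $x''\perp\mathbb R^D$. Hence $x'=\Pi_Dx$. ∎

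For a cell $Q$ of a skeleton $T$, let $W_Q$ be the orthogonal complement of $\mathbb R^{\partial Q}$ in $\mathbb R^{D_Q}$. List the cells of $T$ as $Q_0,Q_1,\dots$ with parents before children. Put $U_0=\partial Q_0$ and $U_{k+1}=U_k\cup D_{Q_k}$.

**Lemma 7.** *(a) For each $k$, we have $\partial Q_k\subseteq U_k$ and $W_{Q_k}\perp\mathbb R^{U_k}$. The space $\mathbb R^{U(T)}$ is the orthogonal sum of $\mathbb R^{\partial Q_0}$ and the spaces $W_Q$, $Q\in T$.*

*(b) For $z\in\mathbb R^{Q_0}$,*

$$\|z-\Pi_{U(T)}z\|_\Sigma^2=\sum_{Q\in T}\|z_{I_Q}-\Pi_{D_Q}z_{I_Q}\|_\Sigma^2.$$

*Proof.* By the definition of a fence,

$$\partial Q\cap Q'\subseteq\partial Q'\quad\text{whenever }Q'\text{ is a descendant of }Q.\tag{3}$$

(a) The set $U_k$ is a union of fences, including $\partial Q_k$. None of them is the fence of a strict descendant of $Q_k$. Incomparable cells are disjoint, so (3) gives $U_k\cap Q_k=\partial Q_k$.

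Apply Lemma 6 with $I=Q_k\setminus\partial Q_k$ and $D=\partial Q_k$. It gives $W_{Q_k}\perp\mathbb R^{U_k}$. Hence $\mathbb R^{U_{k+1}}=\mathbb R^{U_k}\oplus W_{Q_k}$, and induction finishes the claim.

(b) For $v\in Q_0$, let $Q$ be the deepest cell of $T$ containing $v$. By (3), $v\in U(T)$ exactly when $v\in\partial Q$. Otherwise $v\in I_Q$. Thus the sets $I_Q$ partition $Q_0\setminus U(T)$.

Every neighbor of $I_Q$ lies in $Q$. If it lies in a child $Q'\in T(Q)$, then it lies in $\partial Q'$. So every neighbor of $I_Q$ lies in $I_Q\cup D_Q$.

By Lemma 6, the vector $z_{I_Q}-\Pi_{D_Q}z_{I_Q}$ is orthogonal to $\mathbb R^{V\setminus I_Q}$. That space contains $\mathbb R^{U(T)}$ and the corresponding vectors of all other cells. The sum of these vectors differs from $z$ by an element of $\mathbb R^{U(T)}$, so it equals $z-\Pi_{U(T)}z$. Pythagoras' theorem gives the identity. ∎

### B. Concentration

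Let the columns of $B_Q$ be a $\Sigma$-orthonormal basis of $W_Q$.

**Lemma 8.** *If $\varepsilon\le1/400$, then with probability at least $1-\delta$ we have $\|\zeta\|\le2\sigma$ and the following.*

*(a) For all $T,T'\in\mathbb T$ and $x,x'\in\mathbb R^{U(T)\cup U(T')}$,*

$$|\langle Ax,Ax'\rangle-\langle x,x'\rangle_\Sigma|\le\varepsilon\|x\|_\Sigma\|x'\|_\Sigma,\qquad|\langle Ax,\zeta\rangle|\le\varepsilon\sigma\|x\|_\Sigma.\tag{4}$$

*(b) For all $T\in\mathbb T$,*

$$\sum_{Q\in T}\|P_{\partial Q}AB_Q\|^2\le\varepsilon^2.\tag{5}$$

*Proof.* The statements about $\zeta$ are trivial if $\sigma=0$. Otherwise Markov's inequality gives $\Pr(\|\zeta\|>2\sigma)\le2^ne^{-4n}\le\delta/3$.

(a) Fix $T,T'$ and $\Sigma$-unit vectors $x,x'$. The variables $\langle a,x\rangle\langle a,x'\rangle$ and $\langle a,x\rangle\xi/\sigma$ have subexponential norm $O(1)$. Their means are $\langle x,x'\rangle_\Sigma$ and $0$. By Bernstein's inequality [18], each empirical mean deviates by more than $\varepsilon/2$ with probability at most $2e^{-cn\varepsilon^2}$.

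The subspace has dimension at most $4K$, so its unit sphere has a $\frac14$-net of size at most $9^{4K}$. The norm of a linear or bilinear form is at most twice its maximum modulus on this net. A union bound gives failure probability at most $4|\mathbb T|^29^{8K}e^{-cC_0^2\Lambda_0}\le\delta/3$.

(b) Fix $T$, and let $\mathcal F_k$ be generated by the columns of $A$ in $U_k$. By Lemma 7(a), $P_{\partial Q_k}$ is $\mathcal F_k$-measurable. The matrix $\sqrt n\,AB_{Q_k}$ is $\mathcal F_{k+1}$-measurable and has independent standard normal entries. It is independent of $\mathcal F_k$, because the design is Gaussian and $W_{Q_k}\perp\mathbb R^{U_k}$.

Put $R_k=\sqrt n\,\|P_{\partial Q_k}AB_{Q_k}\|$. Given $\mathcal F_k$, this is distributed as the norm of a standard Gaussian matrix with at most $f_k=|\partial Q_k|$ rows and $m_k=\dim W_{Q_k}$ columns. Hence $t_k=(R_k-\sqrt{f_k}-\sqrt{m_k})_+$ satisfies $\Pr(t_k>t\mid\mathcal F_k)\le e^{-t^2/2}$ [18]. Integration gives $\mathbb E[e^{t_k^2/4}\mid\mathcal F_k]\le2$. Since $R_k^2\le3(f_k+m_k+t_k^2)$,

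$$\mathbb E\big[e^{R_k^2/12}\mid\mathcal F_k\big]\le2e^{(f_k+m_k)/4}.$$

Each of $|T|$, $\sum_kf_k$ and $\sum_km_k$ is at most $2K$. Successive conditioning gives $\mathbb E\exp(\sum_kR_k^2/12)\le e^{3K}$. By Markov's inequality and a union bound, with probability at least $1-\delta/3$, every $T\in\mathbb T$ satisfies

$$\sum_kR_k^2\le12\big(3K+\log(3|\mathbb T|/\delta)\big)\le n\varepsilon^2.\qquad∎$$

We work on this event in the next two subsections. When $\sigma=0$, it does not depend on $x^*$.

### C. Proof of Lemma 1

(a) Put $r=Au+\zeta$, and fix any $T\in\mathbb T$ in the hierarchy. Let $B_\circ$ be a $\Sigma$-orthonormal basis of $\mathbb R^{\partial Q_0}$. By Lemma 7(a), $B=[B_\circ,(B_Q)_{Q\in T}]$ is a $\Sigma$-orthonormal basis of $\mathbb R^{U(T)}$. Define

$$Z_Q=(\mathrm{Id}-P_{\partial Q})AB_Q,\qquad Z=[AB_\circ,(Z_Q)_{Q\in T}].$$

The operator $P_{D_Q}-P_{\partial Q}$ is the projection onto the range of $Z_Q$. Moreover,

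$$\|Z_Qc\|^2=\min_{x\in\mathbb R^{\partial Q}}\|A(B_Qc-x)\|^2.$$

By (4), the squared singular values of $Z_Q$ therefore lie in $[1-\varepsilon,1+\varepsilon]$. The same holds for $AB_\circ$. Summing over the blocks gives

$$\sqrt{1-\varepsilon}\;h_T(r)\le\|Z^\top r\|\le\sqrt{1+\varepsilon}\;h_T(r).\tag{6}$$

Write $\eta=\varepsilon(\|u\|_\Sigma+\sigma)$. By (5),

$$\|Z^\top r-B^\top A^\top r\|\le\varepsilon\|r\|\le2\eta.$$

By (4), $\|B^\top A^\top r-B^\top\Sigma u\|\le\eta$. Since $\|B^\top\Sigma u\|=\|\Pi_{U(T)}u\|_\Sigma$, we obtain

$$\big|\,\|Z^\top r\|-\|\Pi_{U(T)}u\|_\Sigma\,\big|\le3\eta.\tag{7}$$

Apply (6) and (7) to both $H$ and $T'$. Using $h_H(r)\ge h_{T'}(r)$ and $\Pi_{U(T')}u=u$,

$$\|\Pi_{U(H)}u\|_\Sigma\ge\sqrt{\tfrac{1-\varepsilon}{1+\varepsilon}}\,\big(\|u\|_\Sigma-3\eta\big)-3\eta\ge\|u\|_\Sigma-7\eta.$$

Finally, since $14\varepsilon\le1/25$,

$$\|u-\Pi_{U(H)}u\|_\Sigma^2=\|u\|_\Sigma^2-\|\Pi_{U(H)}u\|_\Sigma^2\le14\eta\|u\|_\Sigma\le\big(\tfrac15\|u\|_\Sigma+35\varepsilon\sigma\big)^2.$$

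(b) Let $w(T)\le K$. The term of $\tau_T(z)^2$ at $Q$ equals $\min_{x\in\mathbb R^{D_Q}}\|A(z_{I_Q}-x)\|^2$. Every vector $z_{I_Q}-x$ is supported in $U(T\cup T')\cup U(T'')$, so (4) applies. By Lemma 7(b),

$$(1-\varepsilon)\|z-\Pi_{U(T)}z\|_\Sigma^2\le\tau_T(z)^2\le(1+\varepsilon)\|z-\Pi_{U(T)}z\|_\Sigma^2.$$

The claim follows because $\sqrt{(1+\varepsilon)/(1-\varepsilon)}\le1.01$. ∎

### D. Proof of Theorem 2

*Least squares.* Let $\tilde x$ minimize $F$ on $\mathbb R^U$, where (4) holds on $U\cup U(T^*)$. Put $v=\tilde x-\Pi_Ux^*$ and $v'=x^*-\Pi_Ux^*$, so that $\langle v,v'\rangle_\Sigma=0$. The normal equations and (4) give

$$(1-\varepsilon)\|v\|_\Sigma^2\le\|Av\|^2=\langle Av,Av'+\zeta\rangle\le\varepsilon\|v\|_\Sigma(\|v'\|_\Sigma+\sigma).$$

Therefore

$$\|\tilde x-x^*\|_\Sigma\le1.01\,\|x^*-\Pi_Ux^*\|_\Sigma+2\varepsilon\sigma.\tag{8}$$

*One iteration.* Work in the hierarchy of $T^*$, and put $u=x^*-x^j$. This vector is supported in $U(T^*\cup T^j)$, and $y-Ax^j=Au+\zeta$. The vector $x^j+\Pi_{U(H)}u$ lies in $\mathbb R^{U(T^j\cup H)}$. Lemma 1(a) and (8) give

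$$\|z-x^*\|_\Sigma\le0.202\,\|u\|_\Sigma+38\varepsilon\sigma.$$

By Lemma 1(b), with $T^*$ as competitor, $z$ is within $1.01\|z-x^*\|_\Sigma$ of $\mathbb R^{U(T^{j+1})}$. So $x^*$ is within $2.01\|z-x^*\|_\Sigma$ of that space. Applying (8) again,

$$\|x^{j+1}-x^*\|_\Sigma\le\tfrac12\|x^j-x^*\|_\Sigma+80\varepsilon\sigma.$$

Thus $\beta:=\|x^J-x^*\|_\Sigma\le2^{-J}\|x^*\|_\Sigma+160\varepsilon\sigma$.

*Selection.* Put $\alpha=\|\hat x-x^*\|_\Sigma$. From $F(\hat x)\le F(x^J)$ and (4),

$$\alpha^2-\beta^2\le\varepsilon(\alpha^2+\beta^2)+2\varepsilon\sigma(\alpha+\beta).$$

Hence $\alpha-\beta\le\varepsilon(\alpha+\beta)+2\varepsilon\sigma$, and so $\alpha\le2\beta+3\varepsilon\sigma$. This is (2). ∎

### E. Proof of Theorem 3, Corollary 3.1 and Theorem 4(b)

**Lemma 9.** *In any graph, a set with at most $t$ vertices and $g$ components is a union of at most $g+2t/\ell$ sets of diameter less than $\ell$, for every integer $\ell\ge1$.*

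*Proof.* A component with $t'$ vertices is covered by a walk around a spanning tree, and this walk has fewer than $2t'$ entries. Cut it into runs of at most $\ell$ entries. ∎

We treat all $d\ge2$ together, with constants depending on $d$.

*The hierarchies.* Put $L=\lfloor\log_b(s/g)\rfloor$ and $\ell_i=b^i$. For $0\le i\le L$, tile $\mathbb Z^d$ by aligned boxes of side $\ell_i$, called level-$i$ boxes. Two sites or boxes *touch* if their $\ell_\infty$ distance is at most one. A site is on the *border* of its box if it touches a site outside that box.

Each box is a cell, labelled by its preimage under $\psi$. Its children are its $b^d$ sub-boxes, and level-0 boxes are leaves. Give a level-$i$ box the weight $2dq\ell_i^{d-1}$. This bounds the size of its fence, since fence vertices lie over border sites.

A set $\pi$ of children is a pattern if each member is joined, by a chain of touching members of $\pi$, to a member that meets the border of the parent. This family is closed under union.

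A *window* is a set of at most $M=5\cdot2^ds/\ell_L$ level-$L$ boxes, each with nonempty preimage, that forms at most $g$ clusters under touching. We use one hierarchy per window. The children of its root are the boxes of the window. The root's weight is the sum of their weights, and its patterns are $\emptyset$ and the set of all children.

*The budget.* Let $\mathrm{supp}(x^*)\subseteq S\in\mathbb M(s,g)$. For each component of $S$, join one of its sites to the border of that site's level-$L$ box by a straight segment. Let $S'$ consist of $\psi(S)$ and these segments. It has at most $s+g\ell_L\le2s$ sites and at most $g$ components under touching.

A set of diameter less than $\ell_i$ meets at most $2^d$ level-$i$ boxes. By Lemma 9 and $g\le s/\ell_i$, the set $S'$ meets at most $5\cdot2^ds/\ell_i$ level-$i$ boxes. The level-$L$ boxes that it meets are those met by $\psi(S)$, so they form a window. Let $T^*$ consist of the root of that window and all boxes that meet $S'$.

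We check the patterns. From any site of $S'$ in a box $Q$, a path in $S'$ leads to the border of a level-$L$ box. This path reaches the border of $Q$ before it leaves $Q$ or ends. The children it visits up to that point form the required chain.

So $T^*$ is a skeleton, and its leaves cover $S$. Its weight is at most

$$K:=20\,d\,2^dqs\sum_{i=0}^L\ell_i^{\,d-2}.$$

For $d=2$ this equals $160qs(L+1)$. For $d\ge3$ it is $O(qs(s/g)^{d-2})$.

*Counting skeletons.* A window is determined by at most $g$ seed boxes, chosen among at most $p$, together with $3^d$ bits per box that say which touching boxes belong to it. Hence there are at most $(ep/g)^g2^{O(M)}$ windows.

Within a window, one bit gives the root pattern. For each selected non-leaf box $Q$, record which of its border children are selected. This takes at most $2db^{d-1}\le w(Q)$ bits. For each selected box, record which touching siblings are selected, using at most $3^d$ bits. By the definition of a pattern, these bits, read in order of exploration, determine the skeleton. Since $M\le K$,

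$$\log|\mathbb T|\le g\log(ep/g)+O(K).$$

Theorem 2 now gives the error bounds in Theorem 3 and, with $b=2$, in Theorem 4(b).

*Time.* We have $M=O(bg)$, so there are at most $p^g2^{O(bg)}$ windows. Each has $s^{O(1)}$ cells, and each cell has at most $2^{b^d}$ patterns. Since $s\le K\le n$, the stated running times follow.

*Corollary 3.1.* For the three parts take, respectively,

$$b=2,\qquad b=\max\big(2,\lfloor\sqrt{\log p}\rfloor\big),\qquad b=\max\big(2,\lceil s^{\gamma/2}\rceil\big).$$

It remains to check the time on the grid in part (a). There are $O(1+p/s^2)$ windows. Each has $O(s^2/\ell_i^2)$ cells at level $i$, with at most 16 patterns each. For such a cell, $|D_Q|=O(\ell_i)$ and $|I_Q|=O(\ell_i^2)$, so its scores cost $O(n\ell_i^2)$ by QR factorization.

The total weight in the subtree of this cell is $O(\ell_i^2)$. Its tables thus have length $O(\min(K,\ell_i^2))$, and each convolution costs $O(K\ell_i^2)=O(n\ell_i^2)$. Every level, and the root, therefore costs $O(ns^2)$ per iteration. The two least squares problems cost $O(nK^2)=O(ns^2\log^2(2s))$. Summing over windows and iterations gives the claim. ∎

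### F. Proof of Theorem 4(a)

Constants now depend on $\lambda$, and $\mathcal B(v,\rho)$ denotes a closed ball. Doubling at radius $1/2$ bounds all degrees by $\lambda$. The planar case of the next lemma is a variant of a theorem of Benjamini and Papasoglu [15].

**Lemma 10.** *For every vertex $v$ and integer $\rho\ge1$, there is a set $\Omega(v,\rho)$ with $O(\rho)$ boundary edges such that $\mathcal B(v,\rho)\subseteq\Omega(v,\rho)\subseteq\mathcal B(v,6\rho)$. Such a set can be found by a minimum cut computation.*

*Proof.* Under the quadratic growth bound, some sphere around $v$ with integer radius in $[\rho,2\rho]$ has at most $4\lambda\rho$ vertices. Take the ball of that radius.

Now let $G$ be planar. Call a component of $G-\mathcal B(v,4\rho)$ *far* if it contains a vertex at distance $6\rho$ from $v$. Every vertex outside $\mathcal B(v,6\rho)$ lies in a far component. Vertices at distance $6\rho$ in different components are at least $4\rho$ apart. Hence there are at most $\lambda^3$ far components.

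Fix a far component $X$. Contract $\mathcal B(v,\rho)$ to one vertex and $X$ to another. Take $k$ internally disjoint paths between these two vertices; a plane embedding orders them cyclically. On each path, mark a vertex whose distance from $v$ in $G$ is $3\rho$. The marks are covered by $\lambda^2$ balls of radius $\rho$.

Two marks in the same ball are joined in $G$ by a path of length at most $2\rho$. Its vertices have distance between $2\rho$ and $4\rho$ from $v$, so it avoids both contracted sets. It must meet all the paths on one of the two cyclic arcs between the two marked paths. Otherwise one missed path from each arc would form a closed curve separating the marks.

Each ball therefore contains at most $4\rho+1$ marks, and $k\le\lambda^2(4\rho+1)$. By Menger's theorem, that many vertices outside $\mathcal B(v,\rho)\cup X$ separate $\mathcal B(v,\rho)$ from $X$. Delete such a separator for every far component, and let $\Omega(v,\rho)$ be the component of $v$. Every boundary edge ends at one of the $O(\rho)$ deleted vertices. ∎

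*The hierarchies.* Put $L=\lfloor\log_2(s/g)\rfloor$. For $0\le i\le L$, fix an ordered maximal set $\mathcal N_i$ of vertices with pairwise distances greater than $2^i$. Let $c_i(v)$ be the first $z\in\mathcal N_i$ with $v\in\Omega(z,2^i)$.

The level-$i$ cells are the nonempty classes of the map $(c_i,\dots,c_L)$. Level-0 cells are leaves and have size $O(1)$. By doubling, every cell has $O(1)$ children. We allow all patterns and put $w(Q)=\max(1,|\partial Q|)$.

Let $\mathrm{supp}(x^*)\subseteq S\in\mathbb M(s,g)$. By Lemma 9 and doubling,

$$\big|\{z\in\mathcal N_i:\mathrm{dist}(z,S)\le20\cdot2^i\}\big|=O(s/2^i).\tag{9}$$

In particular, $S$ meets at most $C'g$ level-$L$ cells for a constant $C'$. Use every set of at most $C'g$ such cells as a window, with the root defined as before. Let $T^*$ consist of the cells that meet $S$, together with the root of their window.

*The budget.* Let $v$ lie in the fence of a level-$i$ cell of $T^*$ with $i\ge1$. Then $\mathrm{dist}(v,S)\le12\cdot2^i$. Also, for some $i'\ge i$, a neighbor of $v$ has a different value of $c_{i'}$. If $z$ is the earlier of the two values, this edge is a boundary edge of $\Omega(z,2^{i'})$, and $\mathrm{dist}(z,S)\le20\cdot2^{i'}$.

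By (9) and Lemma 10, each $i'$ accounts for $O(s)$ vertices $v$. The cells of one level are disjoint, and at most $s$ of them meet $S$. Each level therefore has weight $O(s(L+1))$, and we may take $K=O(s(L+1)^2)$.

There are $\exp(O(g\log(ep/g)))$ windows. Because branching below the root is bounded, each has $2^{O(K)}$ skeletons of weight at most $2K$, and the dynamic program takes polynomial time. Theorem 2 completes the proof. ∎

### G. Proof of Theorem 5

The idea of simulating one Gaussian model inside a grid appears in the lower bound of [9]. The following construction is exact.

Write $\Gamma=O\Gamma_0O^\top$ with $O$ orthogonal and $\Gamma_0$ diagonal. Parallel Givens elimination [19] triangularizes an $m\times m$ matrix in at most $2m$ stages, each of which rotates disjoint pairs of consecutive rows. A triangular orthogonal matrix is diagonal with entries $\pm1$. After changing the signs of columns of $O$, we thus have $O=M_{2m}\cdots M_1$ with every $M_t$ orthogonal and tridiagonal.

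Let $\nu=\lambda_{\min}(\Gamma)/(4m)$. With independent $\omega^t\sim N(0,\nu\,\mathrm{Id})$, define

$$X^0\sim N(0,\Gamma_0-2m\nu\,\mathrm{Id}),\qquad X^t=M_tX^{t-1}+\omega^t\quad(1\le t\le2m).$$

Orthogonal maps preserve isotropic noise, so $X^{2m}\sim N(0,\Gamma)$. The joint law is nondegenerate. Since

$$\|X^t-M_tX^{t-1}\|^2=\|X^t\|^2+\|X^{t-1}\|^2-2\langle X^t,M_tX^{t-1}\rangle,$$

its precision matrix couples only pairs $X_i^t,X_{i'}^{t-1}$ with $|i-i'|\le1$.

Let $\ell=\lceil m^{1/(d-1)}\rceil$, and let $\phi(1),\phi(2),\dots$ be a Hamiltonian path of the grid $[\ell]^{d-1}$. Place $X_i^t$ at the site $(\phi(i),t)$ of the box $[\ell]^{d-1}\times\{0,\dots,2m\}$. Put independent standard normals at the unused sites, and join touching sites by edges. The resulting field $a$ satisfies Assumption 1.

Given a sample $(X^{2m},Y)$ of the original problem, draw the remaining coordinates from their conditional law given $X^{2m}$, using fresh randomness. The conditional mean $\mathbb E[a\mid X^{2m}]$ is linear in $X^{2m}$, so $\mathbb E[\xi a]=0$ still holds.

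The signal occupies at most $k$ sites of the last face. Joining each of them to a fixed corner of that face gives a connected set of at most $dk\ell$ sites.

Finally, let $U$ be the set of sites of $X^{2m}$. The covariance $\Sigma$ of $a$ is known to the reduction, which maps an estimate $\hat x$ to $\Pi_U\hat x$. Since $x^*\in\mathbb R^U$,

$$\|\Pi_U\hat x-x^*\|_\Sigma\le\|\hat x-x^*\|_\Sigma,$$

and on $\mathbb R^U$ the $\Sigma$-norm is the $\Gamma$-norm. ∎
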